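\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb,framed}

\newcommand{\E}{{\bf E}}
\newcommand{\veps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\FN}[1]{\lVert #1 \rVert_F^2}
\newcommand{\AV}[1]{A^{(#1)}}
\newcommand{\TA}{\tilde{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\rank}{rank}
\allowdisplaybreaks

\begin{document}

\title{The Limits of Oblivious Row Sampling for Multiplicative Low-Rank Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Length-squared sampling weights each row of a matrix without looking at the other rows. It is known to give a multiplicative approximation for rank $1$, but not for rank $2$. We study how far any rule of this kind can go, on integer matrices whose dimensions and entries are bounded by $\Delta$. For the span of the sample to contain a $(1+\veps)$-approximation of rank $2$ with constant probability, $\Theta(\frac{1}{\veps}\cdot\frac{\log\Delta}{\log\log\Delta})$ samples are necessary and sufficient when $\Delta^{-1/100}\le\veps<1$. For rank $3$, every rule needs $\Omega(n)$ samples on some matrix with $n$ rows and $\Delta=n^{O(1)}$. If the rule may be revised between rounds using the rows sampled so far, then for fixed $k$ and $\veps$, a sample of size polylogarithmic in $\Delta$ suffices for rank $k$ if and only if there are at least $\lceil k/2\rceil$ rounds.
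\end{abstract}

\pagestyle{plain}

\section{Introduction}
Let $A$ be an $n\times d$ matrix with rows $\AV{1},\dots,\AV{n}$, and let $\pi_k(A)$ be a matrix of rank at most $k$ that is closest to $A$ in Frobenius norm. We say that a matrix lies in the span of a set of rows if each of its rows does. A set of rows of $A$ is {\em $(k,\veps)$-good} if its span contains a matrix $\TA$ of rank at most $k$ with
\[
\FN{A-\TA}\le(1+\veps)\cdot\FN{A-\pi_k(A)}.
\]
Small good sets are usually found using leverage scores or volumes, which compare a row with the rest of the matrix. {\em Length-squared sampling}~\cite{fkv04} makes no such comparison: it picks row $i$ with probability proportional to $\norm{\AV{i}}^2$. Jaiswal and Kumar proved that this is enough for $k=1$.

\begin{theorem}[\cite{jk19}]\label{thm:jk}
For $0<\veps<1$, a sample of $O(1/\veps^4)$ independent length-squared rows has in its span a rank-$1$ matrix $\TA$ with $\E[\FN{A-\TA}]\le(1+\veps)\cdot\FN{A-\pi_1(A)}$.
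\end{theorem}

They also observed that the theorem fails for $k=2$. If one row is $(0,y)$ and all the others are $(x,0)$ with $x\gg y$, then the odd row is essential and is almost never picked. But this example only defeats one choice of weights. If we hash the direction of each row to a bit and use that bit as the weight, we pick the odd row with probability at least $1/4$. So we ask: ``{\it Up to what rank can Theorem~\ref{thm:jk} be extended, if the weight of a row may be any random function of that row?}''

Here is the model. A matrix is {\em $\Delta$-bounded} if its entries are integers of absolute value at most $\Delta$ and $n,d\le\Delta$. A {\em score} is a function $w(i,a)\ge0$ of an index $i$ and a row $a$. A {\em draw} with score $w$ returns the pair $(i,\AV{i})$ with probability
\[
\frac{w(i,\AV{i})}{\sum_j w(j,\AV{j})},
\]
and returns nothing if the denominator is zero. An {\em oblivious sampler of size $s$} chooses $s$ scores, knowing only $n,d,\Delta,k$ and $\veps$, and makes one draw with each. The scores may be random and arbitrarily correlated, and they need not be efficiently computable.

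By Theorem~\ref{thm:jk}, the size needed for rank $1$ does not depend on $\Delta$. For rank $2$ it does, and we determine it up to a constant factor.

\begin{theorem}[Main result]\label{thm:main}
There is an absolute constant $C$ such that the following holds for all sufficiently large $\Delta$ and all $0<\veps<1$. Put $L=\frac{\log\Delta}{\log\log\Delta}$.
\begin{enumerate}
\item[(a)] If $\veps\ge\Delta^{-1/100}$, then for every oblivious sampler of size $s$ there is a $\Delta$-bounded matrix on which the sample is $(2,\veps)$-good with probability at most $Cs\veps/L$.
\item[(b)] There is an oblivious sampler of size at most $CL/\veps$ whose sample is $(2,\veps)$-good with probability at least $0.9$ on every $\Delta$-bounded matrix.
\end{enumerate}
\end{theorem}

At rank $3$ the approach breaks down. We prove this in a form that also covers adaptive sampling. An {\em $r$-round sampler} makes $s_j$ draws in round $j$, with scores that may depend on everything returned in earlier rounds. The numbers $s_j$ are fixed in advance, and the size is $s_1+\dots+s_r$. Oblivious samplers are the case $r=1$.

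\begin{theorem}\label{thm:lower}
Let $r\ge1$ and $B\ge16$ be integers, $n=B^r$ and $\Delta\ge n^{47r}$. For every $r$-round sampler of size $s$ there is a $\Delta$-bounded $n\times(n+2r+1)$ matrix $A$ such that, with probability at least $1-(1+\frac{2r}{n})\frac{s}{B}$, every matrix $\TA$ in the span of the sample, of any rank, satisfies
\[
\FN{A-\TA}>n\cdot\FN{A-\pi_{2r+1}(A)}.
\]
\end{theorem}

For $r=1$, the hard matrices have one indispensable row, and a draw finds it with probability at most $\frac1n+\frac{2}{n^2}$. Thus no score does noticeably better on them than uniform sampling. The rank $2r+1$ cannot be lowered.

\begin{theorem}\label{thm:upper}
For every $r\ge1$ there is a constant $C_r$ with the following property. For $k\le2r$, $0<\veps<1$ and sufficiently large $\Delta$, some $r$-round sampler of size at most $(\log\Delta)^{C_r}/\veps$ returns a $(k,\veps)$-good sample with probability at least $0.8$ on every $\Delta$-bounded matrix.
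\end{theorem}

In the streaming setting, a draw is implemented by one weighted reservoir and a round by one pass. So for fixed $k$ and $\veps$, polylogarithmically many reservoirs can collect a good set in $\lceil k/2\rceil$ passes, and not in fewer. Our lower bounds concern samplers only. They do not apply to streaming algorithms that also maintain a sketch of the matrix.

\subsection{Related work}
Frieze, Kannan and Vempala~\cite{fkv04} used length-squared sampling to obtain additive error for every $k$. Multiplicative error can be obtained by leverage score sampling~\cite{dmm08}, or by volume sampling and adaptive sampling~\cite{drvw06,dv06}. Good sets of $O(k/\veps)$ rows always exist, and $\Omega(k/\veps)$ rows may be needed~\cite{dv06,bdm14,gs12}. That lower bound is about existence, so it does not grow with $\Delta$ or $n$ as ours do.

Adaptive length-squared sampling has recently been analysed in depth as randomly pivoted Cholesky~\cite{cetw22,etw24,e26}. These works study one particular score, the squared distance to the current span. Mahabadi et al.~\cite{mrwz20} simulate adaptive sampling in one pass using linear sketches, and Cohen et al.~\cite{clmmps14} estimate leverage scores by repeated sampling. Lower bounds on adaptivity are known for sampling patterns that do not depend on the entries~\cite{ks14} and for linear measurements~\cite{kw23}. Neither model includes length-squared sampling. We know of no earlier lower bound for arbitrary scores beyond $\Omega(k/\veps)$, and of no earlier oblivious sampler of polylogarithmic size for rank $2$.

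Our draws are the weighted conditional samples of Gouleakis, Tzamos and Zampetakis~\cite{gtz16}, who use them adaptively for clustering and spanning trees. Hiding a scale from non-adaptive conditional queries is an idea from distribution testing~\cite{ack18}. Our score for rank $2$ is built from the hash functions of Datar et al.~\cite{diim04}. Importance sampling by hashing at several resolutions appears in the work of Charikar and Siminelakis~\cite{cs19}.

\section{Rank-$2$ approximation}
This section proves Theorem~\ref{thm:main}, beginning with part (a).

\subsection{The lower bound}\label{sec:lb}
The idea is as follows. We put all rows in a random plane and lift one {\em special} row slightly off it. If this row has leverage of order $\veps$, then tilting the plane towards it reduces the error by a fraction of order $\veps$, so a good sample must contain it. The lift is too small for a score to notice. The sampler must therefore recognise the special row by its position within the plane.

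Within the plane, the special row belongs to a bundle of about $1/\veps$ similar rows. This bundle lies just outside a thin strip through the origin, and the strip contains all the other rows. There are $m=\Theta(L)$ scales for the width of the strip and $m$ scales for the angle between the strip and the bundle. The main step (Lemma~\ref{lem:wins}) shows that one score can serve, on average, only $O(m)$ of these $m^2$ combinations.

Throughout, $P\ge16$ is an integer. It is convenient to construct a real matrix $Z$ with $n$ rows and then pass to the integer matrix
\[
[Z]=\big(\lfloor Z\rfloor,\ P^2I_n\big),
\]
where the floor is taken entrywise. The extra columns prevent the span from exploiting rounding errors.

\begin{lemma}\label{lem:round}
Let $Z$ have at most $P$ rows and at most $P$ columns, and let $A=[Z]$.
\begin{enumerate}
\item[(i)] For every $k$, $\norm{A-\pi_k(A)}_F\le\norm{Z-\pi_k(Z)}_F+P^3$.
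\item[(ii)] Suppose $Z\nu=\Lambda e_{i^*}$ for a unit vector $\nu$ and some $\Lambda\ge P^4$. Then every $\TA$ in the span of the rows of $A$ other than $i^*$ has $\norm{A-\TA}_F\ge(1-\frac1P)\Lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) holds because $\FN{A-(Z,0)}\le P^2+P^5\le P^6$. For (ii), let $c=\lfloor Z\rfloor\nu$. Then $|c_i|\le\sqrt P$ for $i\ne i^*$, and $c_{i^*}\ge\Lambda-\sqrt P$. Let $c'$ be $c$ with entry $i^*$ set to zero. The vector $(\nu,-c'/P^2)$ has norm at most $1+P^{-2}$. It is orthogonal to every row of $A$ except row $i^*$, with which it has inner product $c_{i^*}$. So row $i^*$ is at distance at least $(\Lambda-\sqrt P)/(1+P^{-2})\ge(1-\frac1P)\Lambda$ from the span of the others.\qed
\end{proof}

Next we replace scores by rankings. A {\em key function} is a measurable map that assigns an integer $h(i,z)$ to every index $i$ and real row $z$, such that different indices never share a value. The {\em top row} of $Z$ is the one that maximises $h(i,Z^{(i)})$.

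\begin{lemma}\label{lem:keys}
For every score $w$ there is a random key function, not depending on $Z$, such that a draw from a $\Delta$-bounded matrix $[Z]$ can be generated as follows. Find the top row $i$ of $Z$, and return row $i$ of $[Z]$ if its score is positive.
\end{lemma}
\begin{proof}
Let $X_1,\dots,X_n$ be independent standard exponential variables. If some row has positive score, then the index maximising $w(i,\AV{i})/X_i$ has the distribution of a draw. Rank the finitely many $\Delta$-bounded pairs $(i,a)$ by $w(i,a)/X_i$, breaking ties in a fixed way. Let $h(i,z)$ be the rank of $(i,(\lfloor z\rfloor,P^2e_i))$. Rows outside the allowed range get the key $-i$.\qed
\end{proof}

The next lemma says that a ranking cannot detect a small lift off a random line. It rests on the familiar fact that averaging over lines has a smoothing effect. We give a direct proof.

\begin{lemma}\label{lem:hide}
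Let $I\subseteq[0,P]$ be an interval of length $1$ and let $0\le\delta\le P^{-40}$. Let $x\in I$ and $\alpha,\beta\in[0,1]$ be uniform and independent. For every measurable $h:\mathbb{R}^2\to\mathbb{Z}$ and every measurable threshold $T=T(\alpha,\beta)\in[-\infty,\infty)$,
\[
\Pr[h(x,\alpha x+\beta+\delta)>T]\le\Pr[h(x,\alpha x+\beta)>T]+P^{-2}.
\]
\end{lemma}
\begin{proof}
All the points involved lie in the box $I\times[0,2P]$. For a measurable subset $F$ of the box, let $\mu(F)=\Pr_x[(x,\alpha x+\beta)\in F]$, and define $\mu'(F)$ in the same way with $\beta+\delta$ in place of $\beta$. Both are functions of $(\alpha,\beta)$. Let $x'$ be an independent copy of $x$. We need two second moment bounds.

First, put $D(x)=1_F(x,\alpha x+\beta+\delta)-1_F(x,\alpha x+\beta)$, and fix $x,x'$ with $|x-x'|\ge P^{-19}$. Translating $(\alpha,\beta)$ by $\frac{\delta}{x-x'}(1,-x')$ adds $\delta$ to $\alpha x+\beta$ and leaves $\alpha x'+\beta$ unchanged. It therefore changes the function $1_F(x,\alpha x+\beta)D(x')$, whose values lie in $[-1,1]$, by exactly $D(x)D(x')$. It changes the law of $(\alpha,\beta)$ by at most $\delta(1+P)P^{19}\le2P^{-20}$ in total variation. Hence $\E_{\alpha,\beta}[D(x)D(x')]\le4P^{-20}$. Since $\Pr[|x-x'|<P^{-19}]\le2P^{-19}$, we get
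\begin{equation}\label{eq:shift}
\E[(\mu'(F)-\mu(F))^2]=\E[D(x)D(x')]\le3P^{-19}.
\end{equation}

Second, for fixed $x\ne x'$, the pair $(\alpha x+\beta,\alpha x'+\beta)$ has density at most $1/|x-x'|$. Splitting according to whether $|x-x'|<P^{-5}$ gives
\begin{equation}\label{eq:cell}
\E[\mu(F)^2]\le2P^{-5}\,\E[\mu(F)]+P^5\,\mathrm{area}(F)^2.
\end{equation}

Now sort the points of the box by decreasing $h$, breaking ties by the first coordinate. Cut this order into $P^{12}$ consecutive pieces $F_j$, each of area $2P^{-11}$, and let $G_j=F_1\cup\dots\cup F_j$. Up to a finite or countable union of vertical segments, which have measure zero under $\mu$ and $\mu'$, the set $G=\{h>T\}$ lies between $G_{j-1}$ and $G_j$ for some $j$. So for all $\alpha,\beta$,
\[
\mu'(G)-\mu(G)\le\max_j|\mu'(G_j)-\mu(G_j)|+\max_j\mu(F_j).
\]
Bound each maximum by the square root of the sum of squares. By (\ref{eq:shift}) and (\ref{eq:cell}), the expectation of the right side is at most $\sqrt{3P^{-7}}+\sqrt{6P^{-5}}\le P^{-2}$.\qed
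\end{proof}

We come to the main step. Directions in the plane will be encoded by strings in $\{0,1\}^m$, with a longer common prefix meaning a smaller angle. Write $y_{\le j}$ for the first $j$ bits of $y$. Think of $(y,\ell)$, for $0\le\ell<2m$, as a row with direction $y$ and logarithmic length $\ell$. Think of $(v,\omega)$, for $0\le\omega<m$, as a strip with direction $v$ and logarithmic width $\omega$. In the next lemma $K$ stands for the key of a row, and $Q$ for the largest key in a strip.

\begin{lemma}\label{lem:wins}
Let $K(y,\ell)$ and $Q(v,\omega)$ be real numbers such that, for $0\le j\le m$,
\begin{equation}\label{eq:inside}
y_{\le j}=v_{\le j}\ \text{ and }\ \ell\le\omega+j\quad\Longrightarrow\quad K(y,\ell)\le Q(v,\omega).
\end{equation}
Choose $t,\omega\in\{0,\dots,m-1\}$ and $v\in\{0,1\}^m$ uniformly and independently, and then choose $y$ uniformly subject to $y_{\le t}=v_{\le t}$. Then
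\[
\Pr[K(y,\omega+t+1)>Q(v,\omega)]\le5/m.
\]
\end{lemma}
\begin{proof}
Call $(y,\ell;v,\omega)$ a {\em win at depth $t$} if $\ell=\omega+t+1$, $y_{\le t}=v_{\le t}$ and $K(y,\ell)>Q(v,\omega)$. Let $f_t^\ell(y)$ be $1$ if $(y,\ell)$ occurs in some win at a depth smaller than $t$, and $0$ otherwise. Define $g_t^\omega(v)$ in the same way for $(v,\omega)$. Both are non-decreasing in $t$. We claim that for $\ell=\omega+t+1$,
\begin{equation}\label{eq:separate}
y_{\le t+1}=v_{\le t+1}\quad\Longrightarrow\quad f_t^\ell(y)\,g_t^\omega(v)=0.
\end{equation}
Otherwise there are wins $(y,\ell;v',\omega')$ at depth $t_1<t$ and $(y',\ell';v,\omega)$ at depth $t_2<t$. The strings $y'$ and $v'$ agree on their first $\min(t_1,t_2)$ bits, and $\ell'-\omega'=t_1+t_2+1-t\le\min(t_1,t_2)$. Using (\ref{eq:inside}) twice, we reach the contradiction
\[
K(y',\ell')\le Q(v',\omega')<K(y,\ell)\le Q(v,\omega)<K(y',\ell').
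\]

We now sum the probability of a win over the $m^2$ pairs $(t,\omega)$. For each pair, both $y$ and $v$ are uniformly distributed. A win at depth $t$ with $f_t^\ell(y)=0$ has $f_{t+1}^\ell(y)=1$, and for a given $(y,\ell)$ this switch happens at most once. So such wins contribute at most $1$ for each $\ell$, and at most $2m$ in total. Likewise, wins with $g_t^\omega(v)=0$ contribute at most $m$.

It remains to sum the probabilities that $f_t^\ell(y)=g_t^\omega(v)=1$. We work in $L^2$ of the uniform measure on $\{0,1\}^m$. Let $E_t$ denote conditional expectation given the first $t$ bits, and let $D_t=E_{t+1}-E_t$. Write $f=f_t^\ell$ and $g=g_t^\omega$. The probability in question is $\ip{E_tf}{E_tg}$, while (\ref{eq:separate}) says that $\ip{E_{t+1}f}{E_{t+1}g}=0$. The ranges of $E_t$ and $D_t$ are orthogonal, so
\[
\ip{E_tf}{E_tg}=-\ip{D_tf}{D_tg}\le\tfrac12\norm{D_tf}^2+\tfrac12\norm{D_tg}^2.
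\]
Since $0\le f_t^\ell\le f_{t+1}^\ell$, we have
\[
\norm{D_tf_t^\ell}^2=\norm{E_{t+1}f_t^\ell}^2-\norm{E_tf_t^\ell}^2\le\norm{E_{t+1}f_{t+1}^\ell}^2-\norm{E_tf_t^\ell}^2.
\]
For each $\ell$, the sum over $t$ telescopes to at most $1$. The same holds for $g_t^\omega$ and each $\omega$. So the remaining wins contribute at most $3m/2$, and the total is at most $9m/2$.\qed
\end{proof}

Discarding the first win of every row and every strip is a standard device in the study of forbidden submatrices (see, e.g.,~\cite{fh92}). Here it does not remove all wins, and the orthogonality argument accounts for the rest.

We can now describe the hard matrix. Let $P=\lfloor\Delta^{1/48}\rfloor$, and let $m$ be the largest integer with $(4m^3)^{2m}\le P$, so that $m=\Theta(L)$. Put
\[
M=4m^3,\qquad b=\Big\lceil\frac{1}{52\veps}\Big\rceil,\qquad n=25m^{10}b,\qquad\delta=P^{-40}.
\]
Since $\veps\ge\Delta^{-1/100}$ and $\Delta$ is large, $n\le P$. Divide the $n$ indices into $25m^{10}$ {\em slots} of $b$ indices each. For $y\in\{0,1\}^m$, let $\pos(y)=\sum_{j=1}^my_jM^{m+1-j}$.

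For a prefix $u$ and an integer $0\le\ell<2m$, a {\em bundle of type $(u,\ell)$} is generated as follows. Choose a uniform string $y\in\{0,1\}^m$ extending $u$, and a uniform slot. For every index $i$ of that slot, choose $x_i$ uniformly in $[\pos(y),\pos(y)+1]\subseteq[0,P]$ and form the row
\[
P^{45}M^\ell\cdot(1,\ x_i,\ \alpha x_i+\beta).
\]
The numbers $\alpha$ and $\beta$ are shared by all bundles. All random choices above and below are made independently.

\begin{framed}
\noindent{\tt Instance}
\begin{itemize}
\item Choose $v\in\{0,1\}^m$, $t,\omega\in\{0,\dots,m-1\}$ and $\alpha,\beta\in[0,1]$ uniformly.
\item For all $0\le j\le m$ and $0\le\ell\le\omega+j$, create $m^3$ {\em background} bundles of type $(v_{\le j},\ell)$.
\item Create one {\em special} bundle of type $(v_{\le t},\omega+t+1)$. Call its string $y$.
\item Choose $i^*$ uniformly from the slot of the special bundle.
\end{itemize}
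\end{framed}

There are at most $4m^5$ background bundles. Call the outcome {\em regular} if all bundles have different slots and $y_{t+1}\ne v_{t+1}$. This has probability at least $1/4$. For a regular outcome, let $Z_0$ be the $n\times3$ matrix formed by the rows of the bundles, with zero rows in the unused slots. Obtain $Z$ from $Z_0$ by replacing $\beta$ with $\beta+\delta$ in row $i^*$, and let $A=[Z]$. The entries of $A$ are at most $P^{48}$, so $A$ is $\Delta$-bounded.

\begin{lemma}\label{lem:rare}
Fix a key function. Conditioned on a regular outcome, $i^*$ is the top row of $Z$ with probability $O(\veps/m)$.
\end{lemma}
\begin{proof}
We first work without the conditioning and without the lift. Fix $\alpha$ and $\beta$. Define the key of a bundle as the largest key of its rows. Let $\psi(u,\ell)$ be the smallest integer that the key of a bundle of type $(u,\ell)$ exceeds with probability at most $m^{-2}$. That key is then at least $\psi(u,\ell)$ with probability at least $m^{-2}$. Set
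\[
K(y,\ell)=\min_{0\le j\le m}\psi(y_{\le j},\ell),\qquad
Q(v,\omega)=\max_{0\le j\le m}\ \max_{0\le\ell\le\omega+j}\psi(v_{\le j},\ell).
\]
These functions satisfy (\ref{eq:inside}).

Given $t$ and $\omega$, the string $y$ is uniform. So if we condition further on $y_{\le j}$ alone, the special bundle has type $(y_{\le j},\omega+t+1)$. A union bound over $j$ shows that its key exceeds $K(y,\omega+t+1)$ with probability at most $(m+1)/m^2$. Also, the largest background key is below $Q(v,\omega)$ with probability at most $(1-m^{-2})^{m^3}\le e^{-m}$. By Lemma~\ref{lem:wins}, the special bundle has a larger key than every background bundle with probability at most
\[
\frac5m+\frac{m+1}{m^2}+e^{-m}=O(1/m).
\]

Conditioning on regularity multiplies this bound by at most $4$. Given all the bundles, $i^*$ is uniform in its slot. So $i^*$ is the top row of $Z_0$ with probability $O(\frac1{bm})$.

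Finally, fix all choices except $\alpha$, $\beta$ and $x_{i^*}$. Regularity does not depend on these three. Apply Lemma~\ref{lem:hide}, taking $T$ to be the largest key among the other rows. It shows that passing from $Z_0$ to $Z$ adds at most $P^{-2}\le\frac1{bm}$ to the probability. The lemma follows since $1/b\le52\veps$.\qed
\end{proof}

\begin{lemma}\label{lem:needed}
For a regular outcome, every $(2,\veps)$-good set of rows of $A$ contains row $i^*$.
\end{lemma}
\begin{proof}
Let $\phi=(-\pos(v),1,0)$, $f=Z\phi$ and $\eta=f_{i^*}^2/\norm{f}^2$. If the string of the bundle containing $i$ agrees with $v$ on the first $j$ bits, then $|x_i-\pos(v)|\le2M^{m-j}$. In the special bundle, regularity gives
\[
\tfrac12M^{m-t}\le|x_i-\pos(v)|\le\tfrac32M^{m-t}.
\]
Measure $f$ in units of $P^{45}M^{m+\omega+1}$. Then $\frac14\le f_i^2\le\frac94$ in the special bundle. Each background row has $f_i^2\le4/M^2$, so the background contributes at most $4m^5b\cdot4/M^2=b/m$ to $\norm{f}^2$.

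If $b\ge2$, then $b\le\frac1{26\veps}$ and $\eta\ge\frac1{13b}\ge2\veps$. If $b=1$, then $1-\eta\le4/m$. In both cases, for large $\Delta$,
\begin{equation}\label{eq:eta}
(1+\veps)(1-\eta)\le1-\veps/2.
\end{equation}

Let $\nu$ be the unit vector along $(-\beta,-\alpha,1)$. Then $Z\nu=\Lambda e_{i^*}$, where
\[
P^4\le\Lambda\le P^{45}M^{\omega+t+1}\delta\le\delta|f_{i^*}|.
\]
Take $c=\Lambda f_{i^*}/\norm{f}^2$. Then $\norm{Z(\nu-c\phi)}=\Lambda\sqrt{1-\eta}$. Moreover $|c|\le\delta$, so $\norm{\nu-c\phi}\ge1-1/P$. Since $Z$ has three columns, $\norm{Z-\pi_2(Z)}_F$ is its smallest singular value, which is therefore at most $\Lambda\sqrt{1-\eta}/(1-1/P)$. Lemma~\ref{lem:round}(i) and (\ref{eq:eta}) now give
\[
(1+\veps)\cdot\FN{A-\pi_2(A)}\le\big(1-\veps/2+O(1/P)\big)\Lambda^2.
\]
By Lemma~\ref{lem:round}(ii), the error without row $i^*$ is at least $(1-2/P)\Lambda^2$. This is larger, because $\veps P\ge\Delta^{-1/100}P\to\infty$.\qed
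\end{proof}

Run any oblivious sampler of size $s$ on $A$, conditioned on a regular outcome. By Lemmas~\ref{lem:keys} and~\ref{lem:rare} and a union bound over the draws, it returns row $i^*$ with probability $O(s\veps/m)$. Some fixed regular outcome satisfies the same bound. Together with Lemma~\ref{lem:needed}, this proves Theorem~\ref{thm:main}(a).

\subsection{The upper bound}
Let $\sigma_j$ and $v_j$ be the singular values and right singular vectors of $A$, in order of decreasing $\sigma_j$. Let $V_j$ be the span of $v_1,\dots,v_j$. For a subspace $H$, put
\[
\cost(H)=\sum_i\dist(\AV{i},H)^2,\qquad q_i(H)=\frac{\dist(\AV{i},H)^2}{\cost(H)},
\]
where $q_i(H)$ is defined only if $\cost(H)>0$. Write $\tau_j=\cost(V_j)=\FN{A-\pi_j(A)}$. Thus $q(V_0)$ is the length-squared distribution. For rank $2$, we also want to sample from $q(V_1)$ without knowing $v_1$.

To do so, we hash directions into cells at $m$ scales and mark a fraction of about $1/m$ of the cells. A row receives weight only from its marked cells. With constant probability no cell near $v_1$ is marked, and then a row can receive weight only at scales finer than its hashed distance from $v_1$. The total weight is also thinned by a factor of about $m$. This lets us space the scales a factor $\sqrt m$ apart, which produces the $\log\log\Delta$ in the bound.

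\begin{framed}
\noindent{\tt Score($m$)}
\begin{itemize}
\item With probability $1/2$, output $w(a)=\norm{a}^2$ and stop.
\item Choose a standard Gaussian vector $g$ and put $z(a)=|\ip{g}{a}|/\norm{a}$.
\item For $j=1,\dots,m$, put $\rho_j=m^{-j/2}$ and $c_j(a)=\lfloor z(a)/\rho_j\rfloor$.
\item Mark each cell $(j,c)\in\{1,\dots,m\}\times\mathbb{Z}$ independently with probability $\frac1{6m}$.
\item Output $w(a)=\norm{a}^2\sum_{j=1}^m\rho_j^2\cdot1[(j,c_j(a))\text{ is marked}]$, with $w(0)=0$.
\end{itemize}
\end{framed}

\begin{lemma}\label{lem:score}
There is an absolute constant $0<c_0\le1/2$ with the following property. Let $A\ne0$ be a real matrix, let $\kappa\ge1$, and let $m^{m/2}\ge16\kappa$. Let $p_i$ be the probability that a draw with a fresh {\tt Score($m$)} returns row $i$. Then $p_i\ge q_i(V_0)/2$. Moreover, $p_i\ge\frac{c_0}{m}q_i(H)$ for every line $H$ through the origin with $\FN{A}\le\kappa^2\cost(H)$.
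\end{lemma}
\begin{proof}
The first bound is immediate. For the second, discard zero rows and write $a_l=\AV{l}$. Let $v$ be a unit vector spanning $H$, and let $\theta_l=\dist(a_l,H)/\norm{a_l}$. If $\theta_i<1/\kappa$, then $q_i(H)\le q_i(V_0)$ and we are done. So assume that $\theta_i\ge1/\kappa$, and condition on the procedure passing its first step. Put
\[
\delta_l=|z(a_l)-z(v)|=\min_{\pm}\Big|\Big\langle g,\frac{a_l}{\norm{a_l}}\pm v\Big\rangle\Big|,\qquad\Phi=\sum_l\norm{a_l}^2\delta_l^2.
\]
Both vectors $a_l/\norm{a_l}\pm v$ have length at least $\theta_l$, and one has length at most $\sqrt2\,\theta_l$. Hence $\Pr[\delta_i<\theta_i/8]\le1/5$ and $\E[\delta_l^2]\le2\theta_l^2$. By Markov's inequality, with probability at least $1-\frac15-\frac18-\frac18>\frac12$ we have
\[
\theta_i/8\le\delta_i\le4\qquad\text{and}\qquad\Phi\le16\cost(H).
\]
Fix such a $g$. Let $j\ge1$ be the smallest index with $2\rho_j\le\delta_i$. It exists because $2\rho_m\le\frac1{8\kappa}$. By minimality, or by $\delta_i\le4$ if $j=1$, we have $\delta_i^2\le16m\rho_j^2$.

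Call a cell $(j',c)$ {\em near} if $|c-c_{j'}(v)|\le1$. There are $3m$ near cells, and $(j,c_j(a_i))$ is not one of them. With probability at least $\frac1{12m}$, this cell is marked and no near cell is. Condition on that event, so that $w(a_i)\ge\norm{a_i}^2\rho_j^2$. We bound the expected total weight.

A row $l$ in the cell $(j,c_j(a_i))$ has $\delta_l\ge\delta_i/2$. So this cell contributes at most $4\rho_j^2\Phi/\delta_i^2$. Every other cell that is not near is still marked with probability $\frac1{6m}$. If the cell of row $l$ at scale $j'$ is not near, then $\rho_{j'}<\delta_l$. So these cells contribute, in expectation, at most
\[
\frac1{6m}\sum_l\norm{a_l}^2\sum_{j':\,\rho_{j'}<\delta_l}\rho_{j'}^2\ \le\ \frac{\Phi}{3m}\ \le\ \frac{16}{3}\cdot\frac{\rho_j^2\Phi}{\delta_i^2}.
\]
The expected total weight is thus at most $10\rho_j^2\Phi/\delta_i^2$. By convexity of $1/x$, row $i$ is drawn with conditional probability at least
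\[
\frac{\norm{a_i}^2\delta_i^2}{10\Phi}\ge\frac{q_i(H)}{10240}.
\]
The events we conditioned on have joint probability at least $\frac1{48m}$.\qed
\end{proof}

The next lemma combines the standard analyses of leverage score sampling~\cite{dmm08} and residual sampling~\cite{fkv04,drvw06}. We prove it in the form we need, and for all $k$.

\begin{lemma}\label{lem:regress}
Let $1\le k\le\rank(A)$, $0<\veps<1$ and $\gamma>0$. Consider $s$ independent draws, each returning row $i$ with probability $p_i$, where $p_i\ge\gamma q_i(V_j)$ for all $i$ and all $0\le j<k$. If $s\ge640(k+1)^3/(\gamma\veps)$, then the sample is $(k,\veps)$-good with probability at least $0.9$.
\end{lemma}
\begin{proof}
Let $j_0$ be the number of $j\le k$ with $\sigma_j^2\ge\tau_k$. Let the columns of $U$ be the first $j_0$ left singular vectors of $A$, and those of $W$ the next $k-j_0$. Either matrix may be empty. Put $R=A-UU^TA$.

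For $j\le j_0$ we have $\tau_{j-1}\le(k+1)\sigma_j^2$, so $U_{ij}^2=\ip{\AV{i}}{v_j}^2/\sigma_j^2\le(k+1)q_i(V_{j-1})$. Hence $\norm{U^{(i)}}^2\le k(k+1)p_i/\gamma$. Also $\FN{R}=\tau_{j_0}\le(k+1)\tau_k$. If $W$ is not empty, then $j_0<k$, and so $\norm{R^{(i)}}^2\le(k+1)\tau_kp_i/\gamma$.

Let $S$ be the sum of $e_ie_i^T/(sp_i)$ over the returned indices, with multiplicity. If a matrix $X$ has $\norm{X^{(i)}}^2\le\lambda p_i$ for all $i$, then for any $Y$ with $n$ rows, $X^TSY$ is an average of $s$ independent unbiased estimates of $X^TY$. Therefore
\[
\E[\FN{X^TSY-X^TY}]\le\frac1s\sum_{i:\,p_i>0}\frac{\norm{X^{(i)}}^2\norm{Y^{(i)}}^2}{p_i}\le\frac{\lambda}{s}\FN{Y}.
\]
Apply this to $(X,Y)=(U,U),(U,W),(U,R),(R,W)$, and put $\xi=\veps/16$. By Markov's inequality, each of the following bounds fails with probability at most $1/40$:
\begin{align*}
\FN{U^TSU-I}&\le\xi,&\FN{W^TSU}&\le\xi,\\
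\FN{U^TSR}&\le\xi\tau_k,&\FN{W^TSR-W^TR}&\le\xi\tau_k.
\end{align*}
Suppose that all four hold. The matrices
\[
Y_1=(U^TSU)^{-1}U^TSA,\qquad Y_2=W^TS(A-UY_1)
\]
lie in the span of the sample. We have $Y_1=U^TA+F_1$ with $F_1=(U^TSU)^{-1}U^TSR$, so $\FN{F_1}\le2\xi\tau_k$. We have $Y_2=W^TA+F_2$ with $F_2=(W^TSR-W^TR)-W^TSUF_1$, so $\FN{F_2}\le2\xi\tau_k+4\xi^2\tau_k\le3\xi\tau_k$.

The matrix $\TA=UY_1+WY_2=\pi_k(A)+UF_1+WF_2$ has rank at most $k$. The column spaces of $U$, $W$ and $A-\pi_k(A)$ are orthogonal, so $\FN{A-\TA}\le(1+5\xi)\tau_k$.\qed
\end{proof}

To prove Theorem~\ref{thm:main}(b), take $\kappa=\Delta^4$ and the least $m$ with $m^{m/2}\ge16\kappa$, so that $m=O(L)$. Use an independent copy of {\tt Score($m$)} for every draw. If $\rank(A)\ge2$, then some $2\times2$ minor is a non-zero integer, so $\sigma_1\sigma_2\ge1$. This gives $\norm{A}_F/\sqrt{\tau_1}\le\FN{A}\le\kappa$. By Lemma~\ref{lem:score} with $H=V_1$, Lemma~\ref{lem:regress} applies with $k=2$ and $\gamma=c_0/m$. If $\rank(A)=1$, it applies with $k=1$ and shows that the sample spans $A$. The case $A=0$ is trivial. So $O(m/\veps)$ draws suffice in every case.

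\section{Rank-$k$ approximation}
We now show that each round is worth exactly two dimensions.

\subsection{The lower bound}
For rank $3$, the lifted row is needed whatever its leverage within the plane, so Lemma~\ref{lem:hide} alone hides it. For $r$ rounds, we lift a whole block of rows and let the lifts form a hard instance for $r-1$ rounds.

Let $P=n=B^r$ and $\delta=P^{-41}$. For $0\le j\le r$ we define a random $B^j\times(2j+1)$ matrix $Z_j$ with one special row. The matrix $Z_0$ is $(1)$, and its only row is special.

\begin{framed}
\noindent{\tt Extend($Z_{j-1}$)}
\begin{itemize}
\item Divide the $B^j$ indices into $B$ equal blocks and choose a block $J$ uniformly.
\item Let $z_i$, for $i\in J$, be the rows of $Z_{j-1}$ in order. Let $z_i=0$ for $i\notin J$.
\item Choose $\alpha,\beta\in[0,1]^{2j-1}$ and all $x_i\in[0,1]$ uniformly and independently.
\item Output $Z_j$ with rows $(1,\ x_i,\ x_i\alpha+\beta+\delta z_i)$. Its special row is the one built from the special row of $Z_{j-1}$.
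\end{itemize}
\end{framed}

By induction, all entries lie in $[0,3]$. A {\em key sampler} works in rounds like a sampler, but it submits key functions, and for each one it is told the index and contents of the top row.

\begin{lemma}\label{lem:rounds}
Let $\lambda=(1+\frac{2r}{n})/B$ and $0\le j\le r$. A $j$-round key sampler of size $s$ receives the special row of $Z_j$ with probability at most $\lambda s$.
\end{lemma}
\begin{proof}
We use induction on $j$. For $j=0$ no row is received. Let $j\ge1$.

We first show that for a fixed key function, the top row lies in $J$ with probability at most $\lambda$. Without the lifts $\delta z_i$, the matrix is independent of $J$, and the probability is $1/B$. Add the lifts one entry at a time. When adding coordinate $c$ of $\delta z_i$, fix all random choices except $x_i$, $\alpha_c$ and $\beta_c$. The key of row $i$ is then a function of $x_i$ and of the entry being lifted. The other keys are functions of $(\alpha_c,\beta_c)$. Let $T=-\infty$ if the largest of these other keys belongs to a row of $J$, and let $T$ be that largest key otherwise. The top row lies in $J$ exactly when the key of row $i$ exceeds $T$. The lift is at most $3\delta\le P^{-40}$, so by Lemma~\ref{lem:hide} this step adds at most $n^{-2}$ to the probability. There are at most $2rn/B$ steps, which gives the bound $\lambda$.

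Now take a $j$-round key sampler for $Z_j$, with $s_1$ key functions in its first round. We build from it a $(j-1)$-round key sampler for $Z_{j-1}$, of size $s-s_1$. The new sampler chooses $J$, $\alpha$, $\beta$ and the $x_i$ itself, so it knows all rows of $Z_j$ outside $J$. It answers the first round using only those rows. Each later key function induces a key function on the rows of $Z_{j-1}$. The new sampler submits the induced function, learns the best row of $J$, and compares it with the known rows.

This simulation is exact unless one of the true first-round answers lies in $J$, which has probability at most $\lambda s_1$. When it is exact, the original sampler receives its special row only if the new one does. By induction, that has probability at most $\lambda(s-s_1)$.\qed
\end{proof}

Put $\nu_0=(1)$ and $\nu_j=(-\ip{\beta}{\nu_{j-1}},\,-\ip{\alpha}{\nu_{j-1}},\,\nu_{j-1})$, using the vectors $\alpha,\beta$ of step $j$. By induction $Z_r\nu_r=\delta^re_{i^*}$, where $i^*$ is the special row, and $\norm{\nu_r}\le\norm{\nu_r}_1\le3^r\le n$.

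Let $Z=n^{41r+5}Z_r$ and $A=[Z]$. The entries of $A$ are at most $3n^{41r+5}\le n^{47r}$. Since $Z$ has $2r+1\le n$ columns, Lemma~\ref{lem:round}(i) gives $\FN{A-\pi_{2r+1}(A)}\le n^6$. Lemma~\ref{lem:round}(ii) applies with some $\Lambda\ge n^4$, so the error without row $i^*$ is at least $(1-\frac1n)^2n^8>n^7$.

By Lemma~\ref{lem:keys}, a sampler for $A$ can be simulated by a key sampler for $Z_r$ with the same rounds and size. By Lemma~\ref{lem:rounds}, it returns row $i^*$ with probability at most $\lambda s$. Fixing an outcome of $Z_r$ that satisfies this bound proves Theorem~\ref{thm:lower}.

\subsection{The upper bound}
Lemma~\ref{lem:score} applies to lines that the sampler has not seen. This lets one round carry out two steps of adaptive length-squared sampling. We use the following result of Deshpande and Vempala.

\begin{lemma}[\cite{dv06}]\label{lem:dv}
Let $H_0=\{0\}$, and obtain $H_j$ by adding to $H_{j-1}$ a row sampled from $q(H_{j-1})$. Then $\E[\cost(H_j)]\le(j+1)!\,\tau_j$ for $j<\rank(A)$.
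\end{lemma}

We also need to know that such subspaces can stand in for the $V_j$.

\begin{lemma}\label{lem:flag}
Let $k\le\rank(A)$ and $C\ge1$. Suppose that $\dim H_j\le j$ and $\cost(H_j)\le C\tau_j$ for $0\le j<k$. Then $q_i(V_j)\le C'\max_{l\le j}q_i(H_l)$ for all $i$ and all $j<k$, where $C'$ depends only on $C$ and $k$.
\end{lemma}
\begin{proof}
Consider the seminorms $N_j(x)=\dist(x,V_j)/\sqrt{\tau_j}$. We claim that
\begin{equation}\label{eq:flag}
N_j(x)^2\le4C(k+1)\sum_{l<j}N_l(x)^2\qquad\text{for }1\le j<k\text{ and }x\in H_j.
\end{equation}
If $\sigma_j^2<4C\tau_j$, then $\tau_{j-1}\le(4C+1)\tau_j$. So $N_j(x)^2\le(4C+1)N_{j-1}(x)^2$, and (\ref{eq:flag}) follows.

Suppose instead that $\sigma_j^2\ge4C\tau_j$. Put $|y|_*^2=\sum_{l\le j}\ip{y}{v_l}^2/\sigma_l^2$, so that $\sqrt{C\tau_j}\,|y|_*\le\norm{y}/2$ for all $y$. Let $\Pi$ be the orthogonal projection onto $H_j$. Since $\cost(H_j)=\sum_l\sigma_l^2\norm{v_l-\Pi v_l}^2$, Cauchy--Schwarz gives
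\[
\norm{y-\Pi y}\le\sqrt{C\tau_j}\,|y|_*\le\norm{y}/2\qquad\text{for }y\in V_j.
\]
So $\Pi$ is injective on $V_j$ and therefore maps it onto $H_j$. Write $x=\Pi y$ with $y\in V_j$. By the triangle inequality for $|\cdot|_*$, we have $\norm{y-x}\le\sqrt{C\tau_j}\,|x|_*+\norm{y-x}/2$. Hence $N_j(x)^2\le4C|x|_*^2$. For $l\le j$ we have $\tau_{l-1}\le(k+1)\sigma_l^2$, so $\ip{x}{v_l}^2/\sigma_l^2\le(k+1)N_{l-1}(x)^2$. This proves (\ref{eq:flag}).

Now let $a=\AV{i}$, and let $x$ be its projection onto $H_j$. For every $l\le j$,
\[
|N_l(a)-N_l(x)|\le\norm{a-x}/\sqrt{\tau_j}\le\sqrt{Cq_i(H_j)}.
\]
Since $N_l(a)^2=q_i(V_l)$, inequality (\ref{eq:flag}) bounds $q_i(V_j)$ by a constant times $q_i(H_j)+\sum_{l<j}q_i(V_l)$. The lemma follows by induction on $j$, starting from $V_0=H_0$.\qed
\end{proof}

We now prove Theorem~\ref{thm:upper}. Take $\kappa=\Delta^{3r+1}$ and the least $m$ with $m^{m/2}\ge16\kappa$. For every draw, the sampler chooses uniformly a set $T$ of at most $2r-2$ rows returned in earlier rounds; the empty set is allowed. It applies a fresh {\tt Score($m$)} to the component of each row orthogonal to $T$. In round $j$ there are at most $(1+s_1+\dots+s_{j-1})^{2r}$ choices of $T$. Put
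\[
\gamma_j=\frac{c_0}{m\,(1+s_1+\dots+s_{j-1})^{2r}},\qquad s_j=\Big\lceil\frac{40r}{\gamma_j}\Big\rceil\ \ (j<r),\qquad s_r=\Big\lceil\frac{C''}{\gamma_r\veps}\Big\rceil,
\]
where $C''$ is a sufficiently large constant depending only on $r$. The size is at most $(\log\Delta)^{C_r}/\veps$.

Call a subspace $H$ {\em available} in round $j$ if $\cost(H)>0$ and $H$ is spanned by one of these sets $T$ together with at most one more row of $A$. Gram determinants of integer vectors are integers, and rows have length at most $\Delta^{3/2}$. So a non-zero distance from a row to such an $H$ is at least $\Delta^{-3(2r-1)/2}$, and hence $\FN{A}\le\kappa^2\cost(H)$. Apply Lemma~\ref{lem:score} to the matrix of components orthogonal to $T$. It shows that, given the earlier rounds, the draws of round $j$ are independent with probabilities satisfying
\begin{equation}\label{eq:available}
p_i\ge\gamma_j\,q_i(H)\qquad\text{for every available }H.
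\end{equation}

In the analysis we may assume $A\ne0$ and replace $k$ by $\min(k,\rank(A))$. We couple the sampler with the chain $H_0,\dots,H_{k-1}$ of Lemma~\ref{lem:dv}. Round $j<r$ supplies steps $2j-1$ and $2j$ of the chain, as far as these exist. Scan its draws in order. If the current subspace is $H$, accept a draw of row $i$ with probability $\gamma_jq_i(H)/p_i$, and use the accepted row for the next step. This is possible by (\ref{eq:available}). Each draw is accepted with probability exactly $\gamma_j$, and an accepted row has law $q(H)$. If a round runs out of draws, finish the chain with fresh randomness. Step $2r-1$, if it exists, also uses fresh randomness. The sampler itself performs none of this.

Two acceptances take $2/\gamma_j$ draws on average. By Markov's inequality, some round runs out with probability at most $0.05$. By Lemma~\ref{lem:dv} and Markov's inequality, the hypothesis of Lemma~\ref{lem:flag} with $C=20(k+1)!$ fails with probability at most $0.05$.

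If neither failure occurs, then all of $H_0,\dots,H_{k-1}$ are available in round $r$, because $k-1\le2r-1$. By (\ref{eq:available}) and Lemma~\ref{lem:flag}, the draws of that round satisfy $p_i\ge(\gamma_r/C')\,q_i(V_j)$ for all $j<k$. By Lemma~\ref{lem:regress}, they form a $(k,\veps)$-good sample with probability at least $0.9$. The total failure probability is at most $0.2$, which proves Theorem~\ref{thm:upper}.

\section{Conclusion and Open Problems}
For fixed $\veps$, the sample size of the best oblivious rule is constant for rank $1$, of order $\log\Delta/\log\log\Delta$ for rank $2$, and at least a fixed power of $\Delta$ for every higher rank. In particular, no choice of scores extends Theorem~\ref{thm:jk} beyond rank $1$ with a sample size depending on $\veps$ alone. We leave three questions.
\begin{enumerate}
\item What is the optimal size of an $r$-round sampler when $r\ge2$ and $r<k\le2r$? Our exponent $C_r$ grows quickly, because the sampler guesses which earlier rows to use.
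\item What is the right exponent of $\Delta$ for oblivious rank-$3$ approximation? We have not tried to optimise Lemma~\ref{lem:hide}.
\item Our hard integer matrices have more columns than rows. How do the answers change for $\Delta$-bounded matrices with a constant number of columns?
\end{enumerate}

\end{document}
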